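# Mean-Square Convergence and Cauchy Limits of Partitioning Estimators on Curved Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies piecewise polynomial regression of degree $K-1\ge1$ on an evenly spaced grid of mesh $1/J$, when the support of the $d$ regressors is a smooth convex body with positive curvature. We assume a positive continuous density, location-scale errors with four moments, $K$ continuous derivatives, and $J^d\log J=o(n)$. Cells cut by the boundary add a third term, of order $J^{2d}/n^{1+2/d}$, to the integrated squared error. This term has a Lévy limit for a randomly placed grid when $J^d\gg n^{1/d}$, and for every placement when $J^d\gg n^{1/2+1/(2d)}$. For every placement, the estimator is mean-square consistent if and only if $J^d=o(n^{1/2+1/d})$. The same threshold separates normal from Cauchy limits for undersmoothed estimators of weighted integrals, provided the weight does not vanish identically on the boundary. Beyond it, the usual confidence interval has limiting coverage zero. With a randomly placed grid and a non-polynomial regression function, Stone's optimal rate is attainable if and only if $d(d-2)\le4K$. Merging boundary cells removes these effects.

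**Keywords:** nonparametric estimation, partitioning, boundary cells, convergence rates, stable limits, lattice points.

**JEL Classification:** C14, C21.

## 1 INTRODUCTION

A partitioning estimator divides the range of each regressor into intervals and fits a polynomial by least squares in each resulting cell. Cattaneo and Farrell (2011) obtain its convergence rates and asymptotic normality when the support is a product of intervals. They remark that, for most of their results, this shape costs no generality.

This paper asks what happens when the same grid is laid over a support that is not a rectangle. One expects some loss of accuracy near the boundary. One might also expect mean-square errors and integrals of the estimator to be unaffected, since the cells that meet the boundary have vanishing total probability. We show that this second expectation is correct in dimension two, and can fail in every higher dimension.

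The mechanism is as follows. A grid vertex at a small distance $t$ inside the support cuts off a corner cell with volume of order $t^d$. That cell holds a bounded number of observations when $t$ is of order $n^{-1/d}$. With mesh $1/J_n$, the number of such vertices is of order
$$M_n=J_n^d\,n^{-1/d}.$$
A fixed fraction of their cells contain exactly as many observations as the polynomial has coefficients. The fit then interpolates, and the probability that it exceeds $x$ is of order $1/x$. Each of these cells has probability of order $1/n$. Together they add a Cauchy term of order $M_n/n$ to an integral of the estimator, and a Lévy term of order $M_n^2/n$ to its integrated squared error.

We make this precise for every polynomial degree $K-1\geq 1$, under Assumption 1 below. First, we give a three-term expansion of the integrated squared error. The boundary term involves the shape of the support through one surface integral. Second, we find the exact range of $J_n$ in which the estimator is consistent and, for a randomly placed grid, the best attainable rate. For example, piecewise linear regression on such a grid loses the optimal rate as soon as $d\ge5$. Third, we derive the normal-plus-Cauchy limit of weighted integrals and show that the heteroskedasticity-robust standard error misses the Cauchy part.

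Section 2 describes the estimator and related work. Section 3 treats mean-square convergence and Section 4 treats linear functionals. Section 5 gives a remedy. All proofs are in the appendix.

## 2 THE PARTITIONING ESTIMATOR AND THE LITERATURE

### 2.1 THE PARTITIONING ESTIMATOR

Fix $K\ge2$ and a nonrandom sequence $J_n$. We maintain the following conditions.

**Assumption 1.**

- (a) The $(Y_i,X_i')$ are i.i.d. copies of $(Y,X')$, with $Y=\mu(X)+\sigma(X)e$. The error $e$ is independent of $X$, with $\mathbb E[e]=0$, $\mathbb E[e^2]=1$ and $\mathbb E[e^4]<\infty$.
- (b) The support $\mathcal X\subset\mathbb R^d$, $d\ge2$, is a compact convex body whose boundary is $C^\infty$ with everywhere positive Gaussian curvature.
- (c) The density $f$ of $X$ and the function $\sigma$ are continuous and positive on $\mathcal X$.
- (d) $\mu$ is $K$ times continuously differentiable on a neighborhood of $\mathcal X$.
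- (e) $J_n\to\infty$ and $J_n^d\log J_n=o(n)$.

**Remarks on Assumption 1.**

- i. Part (a) allows normal or bounded errors. The heavy tails found below come from the design.
- ii. Part (b) covers all ellipsoids. By part (c), the density does not thin out near the boundary.
- iii. Part (e) is the rate restriction of Cattaneo and Farrell (2011, Theorem 1). It ensures that all interior cells are well populated.

Given an offset $\omega\in[0,1)^d$, consider the cubes $(z+\omega+[0,1)^d)/J_n$, $z\in\mathbb Z^d$. The cells $P_j$ are their intersections with $\mathcal X$ that have positive volume. A cell is *full* if its cube lies in $\mathcal X$, and *cut* otherwise. The grid is *random* if $\omega$ is uniform and independent of the data. It is *fixed* if $\omega=\omega_n$ is any nonrandom sequence. Every grid below is of one of these two kinds.

Let $\mathcal Q$ be the space of polynomials of degree at most $K-1$, and let $p=\dim\mathcal Q$. Let $N_j$ be the number of observations in $P_j$. If $N_j\ge p$, then $\hat\mu$ on $P_j$ is the least squares fit from $\mathcal Q$, which is almost surely unique. If $N_j<p$, we set $\hat\mu=0$ on $P_j$. This convention enters the limit laws only through the constant $B$ of Section 4.

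The limit laws require the vertices to be equidistributed near the boundary. Either of two conditions ensures this.

**Assumption 2.** Either (a) the grid is random and $M_n\to\infty$, or (b) the grid is fixed and $J_n^d/n^{1/2+1/(2d)}\to\infty$.

To state bounds that hold without Assumption 2, define
$$\bar M_n=\begin{cases}\max\{M_n,1\}&\text{for a random grid,}\\ M_n+J_n^{d(d-1)/(d+1)}&\text{for a fixed grid.}\end{cases}$$
Under Assumption 2, $\bar M_n/M_n\to1$.

Finally, let $\nu(y)$ be the outer unit normal at $y\in\partial\mathcal X$, let $dS$ be surface measure, and put
$$\kappa(y)=\left(\frac{d!\,|\nu_1(y)\cdots\nu_d(y)|}{f(y)}\right)^{1/d}.$$
This function is positive almost everywhere under Assumption 1. On the faces of a rectangle it would be zero.

### 2.2 RELATED LITERATURE

The closest general theory is that of Cattaneo, Farrell, and Feng (2020). They allow non-rectangular supports, but require all cells to have comparable inscribed and circumscribed balls. That condition excludes the corner cells studied here. Györfi, Kohler, Krzyżak, and Walk (2002) give distribution-free rates for cell means and for truncated least squares fits. Neither kind of estimator can take the large values that drive our results.

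It is known that least squares on few random points is unstable. Seifert and Gasser (1996) show that local polynomials with compactly supported weights have infinite unconditional variance. Graham and Powell (2012) study the irregularity of averages of exactly determined regressions in short panels. Mourtada (2022) and Holzmann and Meister (2024) bound inverse moments of Gram matrices when the sample is a sufficiently large multiple of the dimension. We need such bounds at sample sizes $p$ and $p+1$. We derive them from the extension theorem of Ohsawa and Takegoshi (1987) and resolution of singularities.

Our count of vertices uses the Fourier method of Kendall (1948) and Hlawka (1950). For thin shells, see Cheng, Lebowitz, and Major (1994) and Colzani, Gariboldi, and Gigante (2018). Small cut cells are also a familiar source of ill-conditioning in finite element methods. The remedy in Section 5 is borrowed from that literature; see Badia, Verdugo, and Martín (2018).

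We have not found the boundary term, its limit laws, or the resulting thresholds in earlier work.

## 3 CONVERGENCE RATES

Write $\|h\|_2^2=\int_{\mathcal X}h^2f\,dx$. Throughout, $Z$ is a standard normal variable.

### 3.1 INTEGRATED SQUARED ERROR

The usual variance and bias constants are $\mathcal V=p\int_{\mathcal X}\sigma^2dx$ and
$$\mathcal B=\int_{\mathcal X}\min_{Q\in\mathcal Q}\int_{[0,1]^d}\Big(\sum_{|\alpha|=K}\frac{\partial^\alpha\mu(x)}{\alpha!}z^\alpha-Q(z)\Big)^2dz\;f(x)\,dx .$$

**Theorem 1.** *If Assumption 1 holds, then*
$$\|\hat\mu-\mu\|_2^2=\frac{J_n^d}{n}[\mathcal V+o_p(1)]+J_n^{-2K}[\mathcal B+o_p(1)]+\frac{\bar M_n^2}{n}L_n,$$
*where $0\le L_n=O_p(1)$. If Assumption 2 also holds, then*
$$L_n\to_d\frac{A_1^2}{Z^2},\qquad A_1=c_1\int_{\partial\mathcal X}\sigma\kappa\,dS .$$
*The constant $c_1\in(0,\infty)$ depends only on $d$, $K$ and the law of $e$, and is given in (A.11).*

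The limit is the Lévy distribution, the positive stable law of index $1/2$. Unlike the first two terms, the boundary term remains random in the limit.

### 3.2 ATTAINABLE RATES

**Corollary 1.** *Suppose Assumption 1 holds. In parts (b) and (c), suppose also that $\mu$ is not a polynomial of degree less than $K$.*

- *(a) For any grid, $\|\hat\mu-\mu\|_2\to_p0$ if and only if $J_n^d=o(n^{1/2+1/d})$.*
- *(b) For a random grid, $\|\hat\mu-\mu\|_2^2$ has exact order $J_n^d/n+J_n^{-2K}+J_n^{2d}/n^{1+2/d}$ in probability. The smallest order over choices of $J_n$ is*
$$n^{-\frac{2K}{2K+d}}\ \text{ if } d(d-2)\le4K,\qquad\quad n^{-\frac{K(d+2)}{d(d+K)}}\ \text{ if } d(d-2)>4K.$$
- *(c) If $d(d-1)>2K(d+1)$, then no choice of $J_n$ and of a fixed grid gives $\|\hat\mu-\mu\|_2^2=O_p(n^{-2K/(2K+d)})$.*

The rate $n^{-2K/(2K+d)}$ is the optimal rate of Stone (1982). For $K=2$, it is lost when $d\ge5$ on a random grid, and when $d\ge6$ on every fixed grid.

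When $d=2$, the boundary term is negligible throughout the range of Assumption 1(e). When $d\ge3$, that range contains sequences for which the estimator is inconsistent.

For fixed grids that violate Assumption 2(b), we prove only an upper bound on the boundary term. Its size may then depend on the arithmetic of the support.

## 4 ASYMPTOTIC DISTRIBUTION OF LINEAR FUNCTIONALS

Let $\theta(\mu)=\int_{\mathcal X}\mu w\,dx$, where $w$ is continuous on $\mathcal X$. The plug-in estimator is linear in the outcomes: $\theta(\hat\mu)=\sum_iW_iY_i$. Its usual asymptotic variance and the usual variance estimator (Cattaneo and Farrell 2011, Eqn. (5)) are
$$V=\int_{\mathcal X}\frac{w^2\sigma^2}{f}\,dx,\qquad \hat V_n=n\sum_{i=1}^nW_i^2\,(Y_i-\hat\mu(X_i))^2 .$$
Let $\mathcal C$ be a standard Cauchy variable independent of $Z$.

**Theorem 2.** *If Assumption 1 holds, then*
$$\theta(\hat\mu)-\theta(\mu)=\frac{G_n}{\sqrt n}+\frac{\bar M_n}{n}C_n+O_p(J_n^{-K}),\qquad \hat V_n=V+o_p(1)+O_p\Big(\frac{\bar M_n^{3/2}}{n}\Big),$$
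*where $G_n\to_d\sqrt V Z$ and $C_n=O_p(1)$. If Assumption 2 also holds, then*
$$(G_n,C_n)\to_d(\sqrt VZ,\;A_2\,\mathcal C-B),$$
*where*
$$A_2=c_2\int_{\partial\mathcal X}\frac{|w|\sigma\kappa}{f}\,dS,\qquad B=\frac{\Gamma(p+1+1/d)}{(d+1)\,(p-1)!}\int_{\partial\mathcal X}\frac{\mu w\kappa}{f}\,dS .$$
*The constant $c_2\in(0,\infty)$ depends only on $d$, $K$ and the law of $e$, and is given in (A.12).*

The shift $B$ comes from cells with fewer than $p$ observations. The Cauchy term comes from cells with exactly $p$ observations. All residuals in those cells are zero, so $\hat V_n$ cannot detect it.

**Corollary 2.** *Suppose Assumption 1 holds, $w$ is not identically zero on $\partial\mathcal X$, $\sqrt nJ_n^{-K}\to0$, and $J_n^d/n^{1/2+1/d}\to\rho\in[0,\infty]$. Let $T_n=\sqrt n\,(\theta(\hat\mu)-\theta(\mu))/\hat V_n^{1/2}$. Then, for any grid:*

- *(a) If $\rho<\infty$, then $T_n\to_dZ+\rho\,(A_2\,\mathcal C-B)/\sqrt V$. This limit is normal if and only if $\rho=0$.*
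- *(b) If $\rho=\infty$, then $|T_n|\to_p\infty$. The usual confidence interval has limiting coverage zero at every nominal level.*

Two examples of Cattaneo and Farrell (2011) show the role of $w$.

**Example: Full Mean.** Here $w=f$, so $A_2=c_2\int\sigma\kappa\,dS>0$. Take $d=3$ and $K=2$. The undersmoothing condition is $J_n^3\gg n^{3/4}$. Within this range, the normal approximation is valid if and only if $J_n^3=o(n^{5/6})$. ■

**Example: Weighted Average Derivative.** Here $w$ is minus the derivative of a weight that vanishes near $\partial\mathcal X$. For large $n$, cut cells do not enter the estimator, and there is no Cauchy term. ■

## 5 MERGING BOUNDARY CELLS

Every cut cell lies within distance $C/J_n$ of a full cell, for a constant $C$ depending on $\mathcal X$. Join each cut cell to such a full cell, and fit one polynomial on each resulting set.

**Proposition 1.** *Under Assumption 1, for any grid, the merged estimator satisfies the expansions in Theorems 1 and 2 with all terms involving $\bar M_n$ deleted.*

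Thus a rectangular support is not needed for the classical conclusions, provided the partition is adapted to the boundary.

## A PROOF OF THEOREMS

Write $J=J_n$, $M=M_n$, $\bar M=\bar M_n$ and $k=K-1$. The letters $c,C$ denote positive constants that may change from line to line. Let $v_j$ be the volume of $P_j$, and let $m_j=n\int_{P_j}f$. Then $m_j\asymp nv_j$.

Let $\mathcal G$ be the $\sigma$-field generated by $\omega$ and the counts $N_j$. Given $\mathcal G$, the cells are independent and the observations within each cell are i.i.d. Write $\mathbf X=(\omega,X_1,\dots,X_n)$.

Let $\delta(x)$ be the signed distance to $\partial\mathcal X$, positive inside, and let $y(x)$ be the nearest boundary point. Both are smooth near $\partial\mathcal X$. For each cut cell, fix a point $y_j\in\partial\mathcal X$ in its closure, and call $t_j=\sup_{P_j}\delta$ its *depth*. There are $O(J^{d-1})$ cut cells. Let $\Delta=\{x\ge0:\sum_\ell x_\ell\le1\}$.

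### A.1 PRELIMINARY LEMMAS

The first two lemmas count small cells.

**Lemma A.1.** *Let $\psi$ be smooth and compactly supported on $\partial\mathcal X\times\mathbb R$, with integral $I$. For $0<\tau\le1/J$, let $S=\sum_x\psi(y(x),\delta(x)/\tau)$, summed over grid vertices near $\partial\mathcal X$. For every offset,*
$$|S-J^d\tau I|\le CJ^d\tau\big(\tau+J^{-d}\tau^{-(d+1)/2}\big).$$
*For a random grid, $\mathbb E[S]=J^d\tau(I+O(\tau))$ and $\mathbb V[S]\le CJ^d\tau$.*

*Proof.* Let $h(x)=\psi(y(x),\delta(x)/\tau)$. Then $\hat h(0)=\tau(I+O(\tau))$.

The Fourier transform of a smooth density on a compact hypersurface with nonzero Gaussian curvature is $O(|\xi|^{-(d-1)/2})$ (Stein 1993, Chapter VIII). The bound is uniform over the nearby level sets of $\delta$. Integrating over those level sets gives $|\hat h(\xi)|\le C\tau|\xi|^{-(d-1)/2}$. Each derivative of $h$ is $\tau^{-1}$ times a function of the same form, so
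$$|\hat h(\xi)|\le C\tau|\xi|^{-(d-1)/2}(1+\tau|\xi|)^{-d}.$$

By Poisson summation, $S=J^d\sum_{z\in\mathbb Z^d}\hat h(Jz)e^{2\pi iz'\omega}$. Summing absolute values over $z\ne0$ gives the first claim. By Parseval's identity, $\mathbb V[S]=J^{2d}\sum_{z\neq0}|\hat h(Jz)|^2\le CJ^d\tau$. □

Call a cut cell *$\eta$-regular* if $\min_\ell|\nu_\ell(y_j)|\ge\eta$ and $\eta\le m_j\le1/\eta$.

**Lemma A.2.** *Fix $a>0$ and an integer $l\ge0$. Under Assumption 1:*

*(a) $\mathbb E\big[\sum_{\rm cut}m_j^a\mathbb 1\{N_j=l\}\big]\le C\bar M$.*

*If Assumption 2 also holds, then:*

*(b) The sum in (a), restricted to cells that are not $\eta$-regular, has expectation at most $\epsilon(\eta)M$ for large $n$. Here $\epsilon(\eta)\to0$ as $\eta\to0$.*

*(c) For fixed $\eta$, each $\eta$-regular cell has an affine image lying between $(1-o(1))\Delta$ and $(1+o(1))\Delta$, up to null sets and uniformly in $j$.*

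*(d) For every continuous $g$,*
$$\frac1M\sum_{\rm cut}g(y_j)\,m_j^a\,\mathbb 1\{N_j=l\}\to_p\frac{\Gamma(l+a+1/d)}{d\;l!}\int_{\partial\mathcal X}g\kappa\,dS .$$

*Proof.* A cut cell has $t_j\le\sqrt d/J$. It contains a fixed fraction of the ball of radius $t_j$ around its deepest point. Hence $t_j\le C(m_j/n)^{1/d}$.

Let $O$ be a ball of small radius $\eta$ centered on $\partial\mathcal X$. Let $H(t)$ be the number of cut cells with $y_j\in O$ and $t_j\le t$, where $t\le\sqrt d/J$.

Consider first a random grid. Translating a cube near $O$ along the inner normal at the center of $O$ increases its maximum of $\delta$ at rate at least $1/2$. The positions at which this maximum lies in $(0,t]$ therefore have volume at most $C\eta^{d-1}t$. Thus
$$\mathbb E[H(t)]\le C\eta^{d-1}J^dt. \tag{A.1}$$

Consider next a fixed grid. On a cube, $\delta$ is within $CJ^{-2}$ of an affine function. Each cell counted by $H(t)$ therefore has a vertex with $|\delta|\le t+CJ^{-2}$. Lemma A.1, with $\tau\asymp\max\{t,J^{-2d/(d+1)}\}$, gives
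$$H(t)\le C\big(J^dt+J^{d(d-1)/(d+1)}\big).$$
Under Assumption 2(b), the relative error in Lemma A.1 is $o(1)$ uniformly in $\tau\ge n^{-1/d}$. So (A.1) holds for $t\ge n^{-1/d}$ and large $n$, with $C$ independent of $\eta$.

It follows that, for $m\ge1$, the expected number of cut cells with $m_j\le m$ is at most $C\bar Mm^{1/d}$. Also $\mathbb P[N_j=l\mid\omega]\le Cm_j^le^{-m_j/2}$. Summing over dyadic ranges of $m_j$ proves (a).

The same sum shows that cells with $m_j<\eta$ or $m_j>1/\eta$ contribute at most $\epsilon(\eta)M$. The Gauss map is a diffeomorphism, so $\{y:\min_\ell|\nu_\ell(y)|<\eta\}$ is covered by $O(\eta^{2-d})$ balls of radius $\eta$. By (A.1), these balls contribute at most $C\eta M$. This proves (b).

On the cube of an $\eta$-regular cell, $\delta$ is strictly monotone in each coordinate. The deepest point is therefore a vertex $x^0$, with depth $t=O(n^{-1/d})=o(1/J)$. Conversely, a vertex of such positive depth, near a point where no $\nu_\ell$ is small, is the deepest point of exactly one cut cell. On its cube,
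$$\delta(x)=t-\sum_\ell|\nu_\ell|\,|x_\ell-x^0_\ell|+O(|x-x^0|^2),\qquad \nu=\nu(y(x^0)).$$
The cell thus lies between the $(1\pm O(t))$-dilates of the simplex with legs $t/|\nu_\ell|$. This proves (c), and gives
$$m_j=(1+o(1))\,\big(tn^{1/d}/\kappa(y_j)\big)^d .$$

Apply Lemma A.1 with $\tau=n^{-1/d}$, so that $J^d\tau=M$. It shows that the pairs $(y_j,m_j)$ of regular cells, each given mass $1/M$, converge weakly in probability to the measure
$$\kappa(y)\,dS(y)\;d^{-1}m^{1/d-1}dm$$
on the regular range. Uniformly over regular cells, one count or two distinct counts have the probabilities of independent Poisson variables with means $m_j$, up to $o(1)$. By Chebyshev's inequality, we may replace $\mathbb 1\{N_j=l\}$ by $e^{-m_j}m_j^l/l!$. Letting $\eta\to0$ and using (b) proves (d). □

The next three lemmas describe the fit in a cell with few observations. Give $\mathcal Q$ the Euclidean norm of its coefficients, and fix a closed ball $O\subset\mathbb R^d$. For almost every $z=(z_1,\dots,z_{p-1})$, there is a unit polynomial $F_z\in\mathcal Q$ vanishing at these points, unique up to sign. Put
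$$\lambda(F)=\sup_{\epsilon>0}\ \epsilon^{-1}\operatorname{vol}\{x\in O:|F(x)|\le\epsilon\}.$$

**Lemma A.3.** *For $d\ge2$, $\int_{O^{p-1}}\lambda(F_z)^{3/2}dz<\infty$. The map $z\mapsto F_z$ pulls null sets back to null sets. Every unit $F$ satisfies $\operatorname{vol}\{x\in O:|F(x)|\le\epsilon\}\le C\epsilon^{1/k}$.*

*Proof.* **Step 1: normalization.** Fix $p$ points outside $O$ that determine a polynomial in $\mathcal Q$. At one of them, $|F|\ge c$. Choose a hyperplane through that point that misses $O$. Apply a real projective map sending the hyperplane to infinity and the point to the direction of the last axis.

This map is bi-Lipschitz on $O$. It preserves $\mathcal Q$, up to a factor bounded above and below on $O$. After splitting into $p$ cases and rescaling, we may therefore assume that $F$ is monic of degree $k$ in the last coordinate and has bounded coefficients.

In this proof, write points as $(x,y)$, where $x$ has $r=d-1$ coordinates. Let $y_1,\dots,y_k$ be the complex roots of $F(x,\cdot)$, so that $|y_i|\le C(1+|x|)$. Let $D(x)$ be the discriminant, and put
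$$\Theta(F,x)=\max_i|F_y(x,y_i)|^{-1}.$$
If $|F(x,y)|\le\epsilon$, then $y$ is within $\epsilon^{1/k}$ of a root. This gives the last claim of the lemma.

If $y_i$ is the root nearest to $y$, then $|F(x,y)|\ge2^{1-k}|y-y_i|\,|F_y(x,y_i)|$. Hence $\lambda(F)\le C\int\Theta(F,x)\,dx$, the integral being over a bounded set. By Jensen's inequality, it suffices to show that $\Theta(F_z,x)^{3/2}$ is integrable wherever $z$, $x$ and the coefficients of $F_z$ are bounded.

**Step 2: passage to complex points.** We use the following standard consequence of Hironaka (1964); compare Saito (2007). Let $R,b_1,\dots,b_l$ be rational functions with real coefficients, and let $s>0$. Suppose $|R|^{2s}$ is integrable on every complex set where the variable and the $b_i$ are bounded. Then $|R|^s$ is integrable on every such real set.

To see this, take a resolution defined over $\mathbb R$ that removes the indeterminacy of the $b_i$. Choose it so that $R$ and the Jacobian are locally units times monomials, with integer exponents $\alpha_i$ and $\beta_i$. At each real point where the $b_i$ are finite, both local integrability conditions say that $s\alpha_i+\beta_i>-1$ for all $i$. Compactness gives the claim.

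Let $R_l$ be the $l$th elementary symmetric function of the numbers $F_y(x,y_i)^{-2}$. It is a rational function of $(z,x)$ with real coefficients, and $\Theta\asymp\max_l|R_l|^{1/(2l)}$. After translating $x$, it therefore suffices to prove that
$$\int\Theta(F_z,0)^3\,\mathbb 1\{F_z\in\mathcal K\}\,dz<\infty \tag{A.2}$$
over bounded sets of *complex* $z$. Here $\mathcal K$ is the set of monic $F$ whose coefficients obey a given, arbitrary bound.

**Step 3: the density of $F_z$.** Let $\mathcal Q_l$ be the complex polynomials of degree at most $l$, with $\mathcal Q_{-1}=\{0\}$. Let $\mathcal U_d\subset\mathcal Q_k$ consist of those of degree less than $k$ in $y$. For a weight $\varrho\geq0$, put
$$\|Q\|^2_{F,\varrho}=\int_{\mathbb C^r}\sum_{i=1}^k\Big|\frac{Q(x,y_i)}{F_y(x,y_i)}\Big|^2\varrho(x)\,dx,\qquad \varrho_a(x)=(1+|x|^2)^{-a}.$$
Write $\det(\mathcal W;\varrho)$ for the Gram determinant of a subspace $\mathcal W\subset\mathcal U_d$ under this form. We use monomial bases, multiplied by any displayed factor. The forms used below are finite when $F$ defines a smooth projective hypersurface, and hence for almost every $F$.

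Let $Q_1,\dots,Q_N$ be the basis of $\mathcal W$. For $N$ points $z_i=(x_i,y^i)$, let $F_z$ be the member of an affine family $F_0+\mathcal W$ that vanishes at them. For fixed $x_i$, the map from the $y^i$ to the coefficients of $F_z$ has squared Jacobian
$$\prod_i|F_y(z_i)|^2\big/\big|\det[Q_l(z_i)]\big|^2 .$$
The integral Cauchy–Binet formula and a change of variables give, for $h\ge0$,
$$N!\int_{F_0+\mathcal W}h(F)\det(\mathcal W;\varrho)\,dF\le\int_{(\mathbb C^d)^N}h(F_z)\prod_i\varrho(x_i)\,dz. \tag{A.3}$$
This is a formula of Blaschke–Petkantschin type. Equality holds when the Jacobian is not identically zero.

That is the case for $\mathcal W=\mathcal U_d$, since a generic $F$ is irreducible and is determined by $p-1$ generic points of its zero set. The Jacobian is then also nonzero at almost every real $z$, which proves the claim about null sets. Moreover, (A.2) follows from the finiteness of
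$$I_d=\int_{\mathcal K}\Theta(F,0)^3\det(\mathcal U_d;\varrho_{d+1})\,dF .$$

**Step 4: reduction to $d=2$.** We use the Ohsawa–Takegoshi theorem in the following form (Demailly 2000, Theorem 4.1). Let $\Sigma$ be a Stein manifold with a local biholomorphism $x:\Sigma\to\mathbb C^r$, and let $a\ge2$. Every holomorphic $h$ on $\{x_r=0\}$ for which the right side below is finite has a holomorphic extension $H$ with
$$\int_\Sigma|H|^2\varrho_a\le C_{r,a}\int_{\{x_r=0\}}|h|^2\varrho_{a-1}.$$
For $r=1$, the right side is a sum over points. This is the cited theorem with line bundle metric $\varrho_a$ and section $x_r$ of squared norm $e^{-2}|x_r|^2\varrho_1$.

Apply it on $\Sigma=\{F=0,\ D\ne0\}$, and set
$$Q(x,y)=\sum_iH(x,y_i)\prod_{l\ne i}(y-y_l).$$
Then $Q/F_y=H$ on $\Sigma$. The coefficient of $y^b$ in $Q$ is holomorphic off $\{D=0\}$, and is bounded by $C(1+|x|)^{k-1-b}\sum_i|H(x,y_i)|$. Being locally square integrable, it extends to an entire function. By the weighted bound, it is a polynomial of degree less than $a-r+k-1-b$. Thus $Q\in\mathcal U_d$ if $a=r+2$, and $Q\in\mathcal Q_{k-1}$ if $a=r+1$.

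For $d\ge3$, restriction to $\{x_r=0\}$ maps $\mathcal U_d$ onto $\mathcal U_{d-1}$, with kernel $x_r\mathcal Q_{k-1}$. A Gram determinant is the product of the determinants on a kernel and on the quotient. The extension bounds the quotient norm, so
$$\det(\mathcal U_d;\varrho_{d+1})\le C\det(x_r\mathcal Q_{k-1};\varrho_{d+1})\,\det(\mathcal U_{d-1};\varrho_d).$$
The last factor and $\Theta(F,0)$ depend only on the restriction of $F$. Integrate the middle factor over the $F\in\mathcal K$ with a given restriction. By (A.3), the result is bounded, because $|y|\le C(1+|x|)$ and $\int(1+|x|)^2\varrho_{d+1}\,dx<\infty$. Hence $I_d\le CI_{d-1}$.

**Step 5: the plane.** Let $x_*$ maximize $|D|$ on the unit disc, and put $D_*=|D(x_*)|$. On polynomials in $y$ of degree less than $k$, the form $\sum_i|Q(y_i)/F_y(x_*,y_i)|^2$ has determinant $1/D_*$. Apply the extension from $\{x=x_*\}$ twice, with $a=2$. Since $|x-x_*|^2\varrho_a\le C\varrho_{a-1}$,
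$$\det(\mathcal U_2;\varrho_3)\le CD_*^{-1}\det(\mathcal Q_{k-1};\varrho_2)\le CD_*^{-2}\det(\mathcal Q_{k-2};\varrho_1). \tag{A.4}$$

The function $|D(x)|\,\Theta(F,x)^2$ is the largest modulus of the discriminants of the polynomials $F(x,y)/(y-y_i)$. It is continuous. Off a finite set, it is locally a maximum of moduli of holomorphic functions. So its $3/4$ power is subharmonic. Put $\phi(x)=\Theta(F,x)^{3/2}/|D(x)|$. The mean value inequality and $D_*^{-2}\le|D(0)|^{-1/4}|D(x_1)|^{-7/4}$ give
$$\Theta(F,0)^3D_*^{-2}\le\operatorname*{avg}_{|x_1|=1}\ \phi(0)\,\phi(x_1). \tag{A.5}$$

Fix $x_1$ and the two monic polynomials $F(0,\cdot)$ and $F(x_1,\cdot)$. Then $F$ ranges over a translate of $\mathcal W=x(x-x_1)\mathcal Q_{k-2}$. Moreover,
$$\det(\mathcal Q_{k-2};\varrho_1)=\det(\mathcal W;\varrho),\qquad \varrho=\varrho_1\,|x(x-x_1)|^{-2}.$$
If $F\in\mathcal K$ vanishes at $(x,y)$ and $|x|\le1/2$, then $y$ is within $C|x|^{1/k}$ of a root of $F(0,\cdot)$. The analogous statement holds near $x_1$, and always $|y|\le C(1+|x|)$. The integral of $\varrho$ over these points $(x,y)$ is bounded. By (A.3), so is the integral of $\det(\mathcal W;\varrho)$ over the part of the translate in $\mathcal K$.

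It remains to integrate $\phi$ over monic polynomials in $y$ with bounded coefficients. The map from roots to coefficients has real Jacobian $|D|$. This integral is therefore at most
$$\int\sum_i\prod_{l\ne i}|y_l-y_i|^{-3/2}\,dy_1\cdots dy_k$$
over a bounded subset of $\mathbb C^k$, which is finite. With (A.4) and (A.5), this gives $I_2<\infty$. □

For a cell with $N_j\ge p$, define
$$\Lambda_j=\sup_{0\ne Q\in\mathcal Q}\ \frac{\sup_{P_j}Q^2}{\sum_{X_i\in P_j}Q(X_i)^2},\qquad N_0=p-1+5k .$$

**Lemma A.4.** *Uniformly over cells and $x>0$:*

- *(a) If $N_j=p$, then $\mathbb P[\Lambda_j>x^2\mid\mathcal G]\le C/x$.*
- *(b) If $N_j>p$, then $\mathbb P[\Lambda_j>x^2\mid\mathcal G]\le Cx^{-3/2}$.*
- *(c) If $N_j\ge N_0$, then $\mathbb E[(N_j\Lambda_j)^2\mid\mathcal G]\le C$.*

*Proof.* Cells are convex and $\Lambda_j$ is affine invariant. By John's ellipsoid theorem, we may assume that the cell contains the unit ball and lies in the ball $O$ of radius $d$. The conditional density is then bounded. Also $\Lambda_j\asymp s_p^{-2}$, where $s_1\ge\dots\ge s_p$ are the singular values of the $N\times p$ design matrix and $N=N_j$.

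By the Cauchy–Binet formula, some $p-1$ rows span a volume of at least $c_Ns_1\cdots s_{p-1}$. Every $p\times p$ minor is at most $s_1\cdots s_p$ in modulus. So the unit polynomial vanishing at the corresponding points is at most $C_Ns_p$ in modulus at all other points. A union bound gives
$$\mathbb P[s_p\le\epsilon\mid\mathcal G]\le C_N\int_{O^{p-1}}\operatorname{vol}\{x\in O:|F_z(x)|\le C_N\epsilon\}^{N-p+1}dz .$$
By Lemma A.3, this is $O(\epsilon)$ for $N=p$, $O(\epsilon^{3/2})$ for $N=p+1$, and $O(\epsilon^5)$ for $N=N_0$.

Adding points decreases $\Lambda_j$, so (a) and (b) follow. For $N\ge N_0$, the quantity $(N\Lambda_j)^{-1}$ is at least the average of the same quantity over subsamples of size $N_0$. Jensen's inequality gives (c). □

Now let $O$ contain $2\Delta$ in its interior. For $z\in O^p$, let $\ell(z)=(\ell_1,\dots,\ell_p)\in\mathcal Q^p$ be the Lagrange polynomials, so that $\ell_i(z_l)=\mathbb 1\{i=l\}$.

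**Lemma A.5.** *There is a measure $\Pi$ on pairs $(z,U)\in O^p\times\mathcal Q^p$, with $\int|U|\,d\Pi<\infty$, that has the following property. Let $x_n\to\infty$. Let $g_n(z,v)$ be measurable, vanish unless $z\in(2\Delta)^p$, and satisfy $|g_n|\le C\min\{1,|v|^2\}$. Suppose that $g_n(z^n,v^n)\to g(z,v)$ whenever $(z^n,v^n)\to(z,v)$ and no $z_i$ lies on $\partial\Delta$. Then*
$$x_n\int g_n(z,\ell(z)/x_n)\,dz\to\iint_{\mathbb R}g(z,U/r)\,dr\,d\Pi(z,U).$$
*Moreover, $\Pi$ gives positive mass to $\{z\in\Delta^p,\ \int_\Delta U_p\ne0\}$.*

*Proof.* Insert the weights $|\ell_i|^2/|\ell|^2$, which sum to one, and consider the term $i=p$. Fix $z_1,\dots,z_{p-1}$, and let $F$ be the unit polynomial vanishing there. Then $U=F(z_p)\ell(z)$ is a polynomial function of $z_p$, with $U_p=F$. The weight equals $|U|^{-2}\le1$. The inner integral is
$$x_n\int|U|^{-2}\,g_n\big(z,\,U/(x_nF(z_p))\big)\,dz_p .$$
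Its modulus is at most $Cx_n\int_O\min\{1,(x_nF)^{-2}\}\le C\lambda(F)$. By Lemma A.3, this bound is integrable in $z_1,\dots,z_{p-1}$.

By the same lemma, for almost every choice of these points, $F$ has only regular zeros, vanishes on no facet of $\Delta$, and has $\int_\Delta F\neq0$. Use $r=x_nF(z_p)$ as a coordinate near $\{F=0\}$. The inner integral then converges to
$$\int_{\{F=0\}\cap O}\ \int_{\mathbb R}g(z,U/r)\,dr\;\frac{dS(z_p)}{|U|^2\,|\nabla F(z_p)|}.$$
Dominated convergence gives the limit. The measure $\Pi$ is the sum, over the $p$ terms, of the measures $dz_1\cdots dz_{p-1}\,dS/(|U|^2|\nabla F|)$, with indices permuted.

We have $\int|U|\,d\Pi<\infty$ because $|U|\ge1$ and $\int_{\{F=0\}\cap O}dS/|\nabla F|\le C\lambda(F)$. The last claim holds because $F$ has a regular zero at $z_1$, which may lie in the interior of $\Delta$. □

### A.2 CONVERGENCE RATES

We first collect some bounds. On a cell with $N_j\ge p$, write $\hat\mu-\mu=\xi_j+\beta_j$, where $\beta_j$ is the conditional bias given $\mathbf X$. Least squares is a projection of rank $p$, and $\mu$ is within $CJ^{-K}$ of a Taylor polynomial on the cell. Since $N_j\Lambda_j\ge1$, the definition of $\Lambda_j$ gives
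$$\mathbb E\Big[\sup_{P_j}\xi_j^2\,\Big|\,\mathbf X\Big]\le C\Lambda_j,\qquad \sup_{P_j}\beta_j^2\le CJ^{-2K}N_j\Lambda_j,\qquad\sum_{X_i\in P_j}W_i^2\le Cv_j^2\Lambda_j. \tag{A.6}$$

Call a cut cell *dense* if $N_j\ge N_0$, and *sparse* otherwise. By Lemma A.4(c) and $\mathbb E[N_j^{-1}\mathbb 1\{N_j>0\}\mid\omega]\le2/m_j$,
$$\mathbb E\big[\Lambda_j(1+N_j\Lambda_j)\mathbb 1\{N_j\ge N_0\}\,\big|\,\omega\big]\le C/m_j. \tag{A.7}$$

For sparse cells and any $a>0$,
$$\sum_{N_j<p}m_j^a=O_p(\bar M),\qquad\sum_{N_j=p}m_j^a\Lambda_j=O_p(\bar M^2),\qquad\sum_{p<N_j<N_0}m_j^a\Lambda_j=O_p(\bar M^{3/2}). \tag{A.8}$$
The first bound is Lemma A.2(a). For the second, Lemma A.4(a) gives
$$\mathbb E[\min\{1,\Lambda_j/x^2\}\mid\mathcal G]\le C/x\qquad\text{when }N_j=p. \tag{A.9}$$
With Lemma A.2(a), this shows that the second sum exceeds $x^2\bar M^2$ with probability at most $C/x$. The $2/3$ power of the third sum has expectation $O(\bar M)$, by subadditivity and Lemmas A.2(a) and A.4(b).

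Finally, consider the monomials of degree at most $K$, centered and scaled to each full cell. Their sample Gram matrix, divided by $m_j$, converges in probability to the Gram matrix of the uniform law on the unit cube. The convergence is uniform over full cells. This follows from Bernstein's inequality and Assumption 1(c) and (e), as in Cattaneo and Farrell (2011, Lemma A.4). In particular,
$$\max_{\rm full}|N_j/m_j-1|=o_p(1),\qquad\max_{\rm full}N_j\Lambda_j=O_p(1). \tag{A.10}$$

*Proof of Theorem 1.* **Full cells.** Let $x_j$ be the center of $P_j$. By the convergence of the Gram matrices,
$$n\int_{P_j}\xi_j^2f=(1+o_p(1))\sum_{X_i\in P_j}\xi_j(X_i)^2$$
uniformly in $j$. Given $\mathbf X$, the sums on the right are independent, with means $p\sigma^2(x_j)+o(1)$ and bounded variances. The noise therefore contributes $J^d[\mathcal V+o_p(1)]/n$.

Expand $\mu$ to order $K$ at $x_j$. Then $-J^K\beta_j$, in scaled coordinates, is uniformly within $o_p(1)$ of the residual in the definition of $\mathcal B$. The bias contributes $J^{-2K}[\mathcal B+o_p(1)]$.

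The cross term has conditional mean zero and conditional variance $O_p(J^{-2K}/n)$. It is therefore $o_p(J^d/n+J^{-2K})$.

**Dense cells.** By (A.6), (A.7) and Lemma A.4(c), these contribute $O_p(J^{d-1}/n+J^{-2K-1})$, which is negligible.

**Sparse cells.** Define $\bar M^2L_n/n$ to be their contribution. By (A.6) and (A.8), $L_n=O_p(1)$. Now impose Assumption 2. The same bounds show that
$$L_n=M^{-2}\sum_{{\rm cut},\,N_j=p}T_j+o_p(1),\qquad T_j=n\int_{P_j}\xi_j^2f .$$
Fix $s>0$ and put $\psi_j=\mathbb E[1-e^{-sT_j/M^2}\mid\mathcal G]$. By (A.6) and (A.9), $\psi_j\le Cm_j^{1/2}/M$.

On such a cell, $\xi_j=\sum_i\sigma(X_i)e_i\ell_i$. Take any sequence of $\eta$-regular cells along which $(y_j,m_j)$ converges, and apply the affine map of Lemma A.2(c). The conditional density is bounded, and converges to $d!\,\mathbb 1_\Delta$ locally uniformly off $\partial\Delta$. Lemma A.5 therefore applies with $x_n=M$, the joint density being included in $g_n$.

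Let $\|\cdot\|_\Delta$ be the $L_2$ norm under the uniform law on $\Delta$. Since $\int_{\mathbb R}(1-e^{-b^2/r^2})\,dr=2\sqrt\pi\,|b|$, we obtain, uniformly over $\eta$-regular cells,
$$M\psi_j=2\sqrt{\pi s}\;\gamma_1\,\sigma(y_j)\,m_j^{1/2}+o(1),\qquad\gamma_1=(d!)^p\int_{\{z\in\Delta^p\}}\mathbb E\Big\|\sum_ie_iU_i\Big\|_\Delta d\Pi .$$
Lemma A.5 shows that $\gamma_1<\infty$. It also shows that $\gamma_1>0$, because the expectation is at least $\mathbb E|e|\,\|U_p\|_\Delta$ by Jensen's inequality.

By Lemma A.2(b) and (d), $\sum_j\psi_j\to_pA_1\sqrt{2s}$, with
$$c_1=\sqrt{2\pi}\;\gamma_1\,\frac{\Gamma(p+1/2+1/d)}{d\;p!}. \tag{A.11}$$
By Lemma A.2(a), $\sum_j\psi_j^2=O_p(1/M)$. The conditional Laplace transform $\prod_j(1-\psi_j)$ therefore converges in probability to $\exp(-A_1\sqrt{2s})$. This is the Laplace transform of $A_1^2/Z^2$. □

*Proof of Corollary 1.* Note that $M/\sqrt n=J^d/n^{1/2+1/d}$. If this ratio tends to zero, then so does $\bar M/\sqrt n$, because
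$$\Big(\frac12+\frac1d\Big)\frac{d-1}{d+1}<\frac12 .$$
If it does not, then Assumption 2 holds along a subsequence on which the ratio is bounded below. Part (a) follows from Theorem 1.

In (b) and (c), $\mathcal B>0$. For a random grid, the boundary term has exact order $M^2/n$ along subsequences with $M\to\infty$. It is negligible along subsequences with $M$ bounded. This gives the order in (b). It is minimized by $J\asymp n^{1/(2K+d)}$ if $d(d-2)\le4K$, and by $J\asymp n^{(d+2)/(2d(d+K))}$ otherwise.

In (c), the first two terms of Theorem 1 force $J\asymp n^{1/(2K+d)}$. The stated inequality then implies Assumption 2(b). It also implies $d\ge3$, and hence $M^2/J^d=J^dn^{-2/d}\to\infty$. So the boundary term has larger order than the optimal rate. □

### A.3 ASYMPTOTIC DISTRIBUTION

*Proof of Theorem 2.* **Bias.** By (A.6), the conditional bias from cells with $N_j\ge p$ is at most $CJ^{-K}\sum_jv_j(N_j\Lambda_j)^{1/2}$. Full and dense cells contribute $O_p(1)$ to this sum, by (A.10) and Lemma A.4(c).

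For $0<r<1$, Lemmas A.2(a) and A.4 give $\mathbb E\big[\sum m_j^r\Lambda_j^{r/2}\big]\le C\bar M$, where the sum is over sparse cells with $N_j\ge p$. These cells therefore contribute $O_p(\bar M^{1/r}/n)$. This is $o_p(1)$ for $r$ close to one, since $\bar M=O(n^{1-1/d})$. The bias from cells with $N_j\ge p$ is thus $O_p(J^{-K})$.

**Full and dense cells.** Let $G_n/\sqrt n$ be the noise from these cells. The convergence of the Gram matrices, together with $1\in\mathcal Q$, gives
$$nW_i=w(X_i)/f(X_i)+o_p(1)$$
uniformly over observations in full cells. By the Lindeberg theorem, the full-cell part of $G_n$ has a conditional characteristic function that converges in probability to $e^{-Vt^2/2}$. This holds given $\mathbf X$, and hence also given $\mathcal G$. By (A.6) and (A.7), the dense-cell part has variance at most $C\sum_{\rm cut}v_j=O(1/J)$.

**Sparse cells.** Let $\bar MC_n/n$ be the noise from sparse cells with $N_j\ge p$, minus the integral of $\mu w$ over cells with $N_j<p$. With probability approaching one, all the latter cells are cut. By (A.6) and (A.8), $C_n=O_p(1)$.

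Now impose Assumption 2. Cells with $p<N_j<N_0$ contribute $O_p(M^{-1/4})$ to $C_n$. By Lemma A.2(d), cells with $N_j<p$ contribute $-B+o_p(1)$, because
$$\sum_{l=0}^{p-1}\frac{\Gamma(l+1+1/d)}{d\;l!}=\frac{\Gamma(p+1+1/d)}{(d+1)\,(p-1)!}.$$

For a cut cell with $N_j=p$, put $S_j=n\int_{P_j}w\xi_j$ and $\psi_j=\mathbb E[1-e^{itS_j/M}\mid\mathcal G]$. Since $\mathbb E[S_j\mid\mathbf X]=0$,
$$\big|\mathbb E[1-e^{itS_j/M}\mid\mathbf X]\big|\le C\min\{1,m_j^2\Lambda_j/M^2\}.$$
So $|\psi_j|\le Cm_j/M$ by (A.9).

Apply Lemma A.5 as before, taking the expectation over the errors inside $g_n$. The zero mean of the errors gives the required quadratic bound on $g_n$. The imaginary part of the limiting integrand is odd in $r$, so it integrates to zero. For the real part, $\int_{\mathbb R}(1-\cos(b/r))\,dr=\pi|b|$. Hence, uniformly over $\eta$-regular cells,
$$M\psi_j=\pi|t|\,\gamma_2\,\frac{|w|\sigma}{f}(y_j)\,m_j+o(1),\qquad\gamma_2=(d!)^p\int_{\{z\in\Delta^p\}}\mathbb E\Big|\sum_ie_i\bar U_i\Big|\,d\Pi ,$$
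where $\bar U_i$ is the mean of $U_i$ over $\Delta$. As for $\gamma_1$, Lemma A.5 gives $0<\gamma_2<\infty$.

By Lemma A.2, $\sum_j|\psi_j|^2\to_p0$ and $\sum_j\psi_j\to_pA_2|t|$, with
$$c_2=\pi\gamma_2\,\frac{\Gamma(p+1+1/d)}{d\;p!}. \tag{A.12}$$
Thus $\prod_j(1-\psi_j)\to_pe^{-A_2|t|}$. Full and cut cells are independent given $\mathcal G$, so the joint limit follows.

**Standard error.** By (A.6) and (A.10), the sum of $(\hat\mu-\mu)^2(X_i)$ over full cells is $O_p(J^d+nJ^{-2K})=o_p(n)$. With the expansion of $nW_i$ and the law of large numbers, full cells contribute $V+o_p(1)$ to $\hat V_n$.

In any cell with $N_j\ge p$, each residual has conditional second moment at most $C(1+N_j\Lambda_j)$. By (A.6) and (A.7), dense cells therefore contribute $O_p(1/J)$.

Cells with $N_j\le p$ contribute zero, because either the weights or the residuals vanish. In the remaining sparse cells, the residual sum of squares has bounded conditional mean. By (A.6) and (A.8), they contribute $O_p(\bar M^{3/2}/n)$. □

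*Proof of Corollary 2.* The condition on $w$ gives $V>0$ and $A_2>0$. If $\rho=0$, then $\bar M=o(\sqrt n)$, as in the proof of Corollary 1. If $\rho>0$, then Assumption 2 holds and $\bar M/\sqrt n\to\rho$. In either case, $\rho<\infty$ implies $\hat V_n\to_pV$, and (a) follows from Theorem 2.

If $\rho=\infty$, then $(n/M)(\theta(\hat\mu)-\theta(\mu))\to_dA_2\,\mathcal C-B$, which has no atom at zero. Also $(\hat V_n/n)^{1/2}=o_p(M/n)$. This proves (b). □

*Proof of Proposition 1.* Each merged set contains a full cube and has diameter $O(1/J)$. The supremum of a polynomial over the set is at most $C$ times its supremum over the cube. By (A.10) and Bernstein's inequality, $\Lambda_j=O_p(J^d/n)$ and $N_j=O_p(n/J^d)$, uniformly over merged sets.

There are $O(J^{d-1})$ such sets, with total volume $O(1/J)$, and (A.6) applies to them. They therefore satisfy the bounds obtained above for dense cells. There are no sparse cells, and the other full cells are treated as before. □
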